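\documentclass[11pt]{article}

\title{Convergence of interdomain routing\\ from a cold start is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[sort,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Tiles}{\mathcal{T}}
\newcommand{\tN}{\mathsf{N}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tE}{\mathsf{E}}
\newcommand{\tW}{\mathsf{W}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\none}{\varnothing}
\newcommand{\red}{\operatorname{red}}

\begin{document}

\maketitle

\begin{abstract}
In the stable paths model of interdomain routing, finitely many routers
each rank a finite list of paths, and exchange their choices over
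reliable first-in, first-out queues with no bound on delay. Suppose that
nobody has a route, and the destination announces itself once. We show
that it is undecidable whether every fair execution then converges. The
problem is $\Pi^0_1$-complete, even for instances that have a unique
stable solution and reach it when run synchronously. So no kind of
effectively checkable certificate, whether an ultrametric or anything
else, can characterize this form of safety.

We also consider multipath routing with partially ordered preferences,
and routing with the multi-exit discriminator of BGP. Over the same
queues, it is undecidable whether these converge from all initial
states, with arbitrary messages in transit.
\end{abstract}

\section{Introduction}

The Border Gateway Protocol (BGP) lets each network rank its routes as it
pleases, and in consequence it may never settle. A basic aim of routing
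theory is to tell, from the policies alone, whether this can happen. Many
sufficient conditions for convergence are known. For asynchronous
iterations in which messages may be reordered, there is even an exact
condition for convergence to a unique fixed point: the nested boxes of
\"Uresin and Dubois~\cite{UD90}, which Gurney~\cite{Gurney17} recast as
ultrametric contraction and applied to multipath routing. But BGP runs
over TCP, which delivers messages in order. Fewer executions are then
possible, and one would like a condition that is exact for those.

In this paper, we show that no effective condition of this kind exists
for convergence from a \emph{cold start}, where the destination makes a
single announcement to a network that has no routes to it. The setting is
the stable paths problem and its simple path vector
protocol~\cite{GSW02}. The network is finite, rankings are explicit
lists, and queues are reliable, ordered and unbounded. From any Turing
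machine we construct an instance that can oscillate forever if and only
if the machine halts. The strongest earlier lower bounds that we know for
finite networks are PSPACE-hardness results, which use either succinctly
described policies or assumptions about timing.

A router makes a poor computing device. It remembers only the last
message from each neighbor, it cannot wait for a message, and all that it
does is to take the best of what is offered. Our construction
nevertheless obtains a clock that keeps its order under every schedule,
and uses it to search for a periodic tiling in the contents of a queue.
The clock survives only while the search makes progress. A sequence of
locks shuts the whole network down unless it has been started properly.

In the last part of the paper, we turn to convergence from every initial
state, including arbitrary messages in transit. This is a different
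question, and we make no claim about it for ordinary rankings. We prove
it undecidable for the multipath iteration of~\cite{Gurney17} with
arbitrary preorders, and for route selection with multi-exit
discriminators.

\section{Background}

We need some material on ordered asynchronous iterations
(Section~\ref{ssec:async}), stable paths (Section~\ref{ssec:spp}) and
tilings (Section~\ref{ssec:tiles}).

\subsection{Ordered asynchronous iterations}
\label{ssec:async}

Let $M=\prod_{i\in V}M_i$ be a finite product of finite sets, and let
$\sigma:M\to M$ have components $\sigma_i$.

\begin{definition}
A \emph{lag} is a nondecreasing, unbounded function $\lambda:\NN\to\NN$
with $\lambda(t)<t$ for $t>0$. An \emph{ordered schedule} consists of
sets $\alpha(t)\subseteq V$, with each $i$ in infinitely many of them,
and a lag $\beta_{ij}$ for each $i$ and $j$ in $V$. A \emph{run} is a
sequence $x(0),x(1),\dots$ in $M$, together with an ordered schedule,
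such that for all $t>0$
\begin{equation}\label{eq:run}
 x_i(t)=\begin{cases}
   x_i(t-1) & i\notin\alpha(t)\\
   \sigma_i\bigl((x_j(\beta_{ij}(t)))_{j\in V}\bigr) & i\in\alpha(t).
 \end{cases}
\end{equation}
A \emph{resumed run} need only satisfy \eqref{eq:run} for all
sufficiently large $t$. Either kind of run \emph{converges} if it is
eventually constant, and \emph{diverges} otherwise.
\end{definition}

This is the usual model~\cite{UD90,Gurney17}, with the added requirement
that $\beta_{ij}$ be nondecreasing. The unconstrained early terms of a
resumed run stand for messages that are already in transit. We say that
at time $t$, node $i$ \emph{holds} $x_i(t)$ and \emph{hears}
$x_j(\beta_{ij}(t))$ from $j$. A composite of lags is a lag, and the
limit of a convergent run is a fixed point of $\sigma$.

An idle node may as well repeat its last computation. So by freezing its
lags between activations, we can assume that every node is active at all
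sufficiently large times.

\begin{lemma}\label{lem:periodic}
Given a divergent run, there is a divergent run from the same initial
state that is eventually periodic: for some $L>0$ and all large $t$, we
have $\alpha(t)=V$, $x(t+L)=x(t)$ and $\beta_{ij}(t+L)=\beta_{ij}(t)+L$.
The same holds for resumed runs.
\end{lemma}
\begin{proof}
Choose large times $t_1<t_2<\cdots$ such that $x$ is not constant on
$[t_n,t_{n+1})$, and $\beta_{ij}(t_{n+1})\ge t_n$ for all $i$ and $j$.
Let $w_{ij}(t)$ be the word $x_j(\beta_{ij}(t))\cdots x_j(t-1)$. By
Higman's lemma~\cite{Higman52}, in any infinite sequence of tuples of
words over a finite alphabet, some tuple embeds as a subsequence,
coordinate by coordinate, in a later one. So there are times $a<b$ among
the $t_n$, and increasing maps
\[
 e_{ij}:[\beta_{ij}(a),a)\to[\beta_{ij}(b),b)\subseteq[a,b)
 \quad\text{with}\quad x_j(e_{ij}(t))=x_j(t).
\]
Put $L=b-a$. Keep the run before time $b$, and then repeat its segment
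$[a,b)$ forever. For $t$ in $[a,b)$ and $n\ge1$, use the lags
\[
 \beta'_{ij}(t+nL)=\begin{cases}
   e_{ij}(\beta_{ij}(t))+(n-1)L & \beta_{ij}(t)<a\\
   \beta_{ij}(t)+nL & \beta_{ij}(t)\ge a.
 \end{cases}
\]
Each node hears at $t+nL$ what it originally heard at $t$. The new lags
are nondecreasing within each repetition. They do not decrease at the
joins, since $e_{ij}$ takes values at least
$\beta_{ij}(b)\ge\max(a,\beta_{ij}(b-1))$.
\end{proof}

An eventually periodic run has a finite description that can be checked
mechanically. The existence of a divergent run is therefore
semidecidable, and all the safety problems in this paper lie in
$\Pi^0_1$, the class of complements of semidecidable problems.

\subsection{Stable paths}
\label{ssec:spp}

\begin{definition}
A \emph{stable paths instance}~\cite{GSW02} is a finite directed graph
with a destination $d$, in which each other node has a strictly ranked
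list of \emph{permitted} simple paths from itself to $d$. The only path
permitted at $d$ is the trivial path, also written $d$.
\end{definition}

We write paths as sequences of nodes. If $(i\,j)$ is an arc, then $i$
\emph{listens to} $j$. The set $M_i$ consists of the paths permitted at
$i$, and a symbol $\none$ for the absence of a path. We put
$\sigma_d(x)=d$. For $i\ne d$, we let $\sigma_i(x)$ be the best permitted
path of the form $i\,x_j$, or $\none$ if there is no such path. The fixed
points of $\sigma$ are the \emph{stable solutions}.

\begin{definition}
The \emph{cold start} is the state in which every node holds $\none$. An
instance is \emph{safe from a cold start} if every run from that state
converges.
\end{definition}

A node other than $d$ that hears only $\none$ will choose $\none$. So in
a run from a cold start, we may assume that these nodes are active at
every time $t>0$, with their lags held at $0$ until their first true
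activation.

The \emph{simple path vector protocol} (SPVP) of~\cite{GSW02} has a
reliable first-in, first-out queue on each arc. In one step, a node
removes one message from one queue, records it as that neighbor's path,
recomputes its own path, and sends the result to its listeners if it has
changed. An execution is \emph{fair} if every message is eventually
removed. From a cold start, all records and queues are empty, and the
first event is the announcement by $d$.

\begin{lemma}\label{lem:spvp}
An instance is safe from a cold start if and only if it has no infinite
fair SPVP execution from a cold start.
\end{lemma}
\begin{proof}
Number the steps of an infinite fair execution. Let $\beta_{ij}(t)$ be
the latest time before $t$ at which $j$ had sent only messages that $i$
has read by step $t$. This is a lag, by fairness, and we obtain a
divergent run.

Conversely, given a divergent run, execute SPVP in rounds. The
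destination announces itself in the round of its first activation. In
round $t$, each $i$ in $\alpha(t)$ reads, one at a time, all unread
messages that each $j$ sent in rounds up to $\beta_{ij}(t)$. By
induction, the nodes hold $x(t)$ at the end of round $t$, so the
execution is infinite. It is fair because lags are unbounded.
\end{proof}

Sufficient conditions for safety include the absence of a dispute
wheel~\cite{GSW02} and strictly increasing
policies~\cite{Sobrinho05,DG21}. Uniqueness of the stable solution is
necessary~\cite{SSZ09,JLSW}. The communication model can affect whether
an instance converges~\cite{JRW09}; and if routers may also send certain
spurious updates, there is an exact and efficient criterion~\cite{SFR11}.

Lower bounds begin with the NP-hardness results of Griffin and
Wilfong~\cite{GW99}; see~\cite{CCDV11} for the hardness of safety
testing. Fabrikant and Papadimitriou~\cite{FP08} proved
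PSPACE-completeness in a model without queues, for succinctly described
preferences. The closest work is that of Chiesa et al.~\cite{CCDVV13},
who build logic circuits from routers, obtaining PSPACE-hardness and a
simulation of Turing machines. Their sequential circuits rely on
assumptions about message timing. Here there are none, and the unbounded
storage is a queue in a finite network.

\subsection{Periodic tilings}
\label{ssec:tiles}

A \emph{tile} $\tau$ has four colors $\tN(\tau)$, $\tS(\tau)$,
$\tE(\tau)$ and $\tW(\tau)$. We assume that no east or west color is also
a north or south color. A \emph{tiling} by a finite set of tiles places
one of them at each point of $\ZZ^2$, so that the colors on adjacent
sides agree. It is \emph{periodic} if it has both a horizontal and a
vertical period.

\begin{theorem}\label{thm:domino}
From a Turing machine one can compute a finite, nonempty set of tiles
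that has a periodic tiling if and only if the machine halts on the empty
input.
\end{theorem}
\begin{proof}
See~\cite{GK72} and~\cite{Jeandel10}.
\end{proof}

\begin{definition}
A \emph{helix} of pitch $p\ge0$ is a sequence of tiles
$\tau_0,\tau_1,\dots$ such that, for all $i$,
\[
 \tE(\tau_i)=\tW(\tau_{i+p+1})\quad\text{and}\quad
 \tN(\tau_i)=\tS(\tau_{i+p}).
\]
\end{definition}

\begin{lemma}\label{lem:helix}
From a Turing machine one can compute a tile set $\Tiles$ with the
following properties. If the machine halts, $\Tiles$ has a periodic helix
of positive pitch. Otherwise, $\Tiles$ has neither a helix nor a periodic
tiling.
\end{lemma}
\begin{proof}
Take the tiles of Theorem~\ref{thm:domino}. Add a copy of each, with its
north color $c$ replaced by a new color $c'$. For each such $c$, add a
filler tile with south color $c'$, north color $c$, and a new color
$\circ$ on the east and west. Fillers occupy whole rows, no two of them
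adjacent. Deleting those rows from a periodic tiling, and erasing primes,
gives a periodic tiling by the original tiles.

In a helix, some block of $p+2$ consecutive tiles occurs twice. Repeating
the stretch from one occurrence to the next gives a periodic helix
indexed by $\ZZ$. Placing $\tau_{(p+1)x+py}$ at $(x,y)$ then gives a
periodic tiling. This proves the second claim.

If the machine halts, the original tiles have a tiling with periods
$(p,0)$ and $(0,p)$, for some $p\ge1$. Insert a filler row after every
$p$ rows, so that the periods become $(p,0)$ and $(0,p+1)$. The tiles at
the points $(i,-i)$ form a periodic helix of pitch $p$.
\end{proof}

\section{The main result}
\label{sec:main}

\begin{theorem}\label{thm:main}
Deciding whether a stable paths instance is safe from a cold start is
$\Pi^0_1$-complete, and in particular undecidable. This remains so for
instances that have exactly one stable solution, and whose synchronous
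iteration reaches it from a cold start.
\end{theorem}

By Lemma~\ref{lem:spvp}, this is equally a statement about SPVP. Fix a
tile set $\Tiles$ as in Lemma~\ref{lem:helix}. We first describe an
abstract machine that can go on writing only if $\Tiles$ has a helix. We
then implement it as a routing instance, and prove the two directions of
the reduction in turn.

Two of the ideas come from elsewhere. Forcing a lossy queue to lose only
finitely much, by requiring it to last forever, is familiar from the
undecidability results for lossy channel and counter
systems~\cite{AJ96,Mayr03}. Those systems come with a finite control that
can wait for input. We have to build ours, and do so with handshakes in
the manner of self-timed circuits~\cite{Seitz80}.

\subsection{A machine made of priority gates}

\begin{definition}
A \emph{priority gate} has one or two inputs. Its inputs and its output
take values in finite sets that contain a symbol $\bot$. The gate ranks
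all pairs (input, value), and attaches a result to each. Pairs with value
$\bot$ come first, and have result $\bot$. Given a value on each input,
the highest-ranked pair \emph{wins}, and the gate returns its result.
\end{definition}

The \emph{letters} are the colors of $\Tiles$ and a symbol $*$. For each
tile $\tau$ there are two \emph{rules},
\[
 \tW(\tau)\,\tS(\tau)\to\tN(\tau)\,\tE(\tau)
 \qquad\text{and}\qquad
 *\,*\to\tN(\tau)\,\tE(\tau).
\]
The machine will try the rules in rotation, reading left sides from a
queue and appending right sides to it. Number the rules from $0$ to
$n-1$, and let $z_{2j}z_{2j+1}$ be the left side of rule $j$.

A \emph{signal} is a pair $(\phi,b)$ of a \emph{phase} $\phi\in\ZZ_{8n}$
and a bit $b$. Phases congruent to $2$ modulo $4$ are \emph{windows}. In
the window $4k+2$, the queue is tested for the letter $z_k$. The bit
records whether the current rule has passed its tests so far. The gates
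are as follows.

\begin{itemize}
\item The \emph{clock} $K$ has input $C_{2n-1}$. It maps $(\phi,b)$ to
$(\phi+1,1)$ if $8$ divides $\phi$, and to $(\phi+1,b)$ otherwise. It has
one further value, $\start$, which is not the result of any input. All
gates except $D$ treat $\start$ as the signal $(0,0)$.

\item The \emph{writer} $D$ has input $K$. It maps $\start$ to $*$. It
maps $(8j+7,1)$ and $(8j+8,1)$ to the first and second letters of the
right side of rule $j$, and everything else to $\bot$.

\item The \emph{reader} $R$ has inputs $K$ and $D$. After $\bot$, it
ranks the signals that are not in a window phase, and then the letters;
all of these are copied. Window signals come last, with result $\bot$.

\item For $0\le k<2n$, the \emph{tester} $C_k$ has left input $C_{k-1}$
(or $K$, if $k=0$) and right input $R$. Its ranking is given below, best
first. The order within a row is immaterial.
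\end{itemize}

\begin{center}
\begin{tabular}{cll}
row & input and value & result\\ \hline
1 & either input, $\bot$ & $\bot$\\
2 & right, phase $4k+3$ & copy\\
3 & left, phase other than $4k+1$, $4k+2$, $4k+3$ & copy\\
4 & right, phase $4k+1$ & copy\\
5 & left, phase $4k+1$ or $4k+3$; right, any remaining signal & $\bot$\\
6 & right, a letter other than $z_k$ & $(4k+2,0)$\\
7 & left, phase $4k+2$ & copy\\
8 & right, the letter $z_k$ & $\bot$
\end{tabular}
\end{center}

The tester takes the phases on either side of its window from the right,
and all phases further away from the left. This is the handshake that
keeps its two inputs in step.

\begin{definition}
A \emph{trace} gives each gate $X$ a sequence of values $y_X(t)$, with
$y_X(0)=\bot$, and a lag $\lambda_{XY}$ for each of its inputs $Y$, such
that:
\begin{enumerate}
\item if $y_X(t)$ is neither $\bot$ nor $\start$, then it is the value
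returned by $X$ on the inputs $y_Y(\lambda_{XY}(t))$;
\item $y_K$ takes the value $\start$ only finitely often, and never after
it has taken any other value besides $\bot$.
\end{enumerate}
\end{definition}

So a gate may show $\bot$ at any time. We call a term $y_X(t)\ne\bot$ an
\emph{output}. Each output other than $\start$ is computed from earlier
outputs, one of which we call its \emph{parent}. For $R$, the parent is
the input from $K$; for every other gate, it is the winning input. Give
each output an integer \emph{stamp}. The stamp of $\start$ is $0$. Any
other output of $K$ has its parent's stamp plus one, and all remaining
outputs have their parent's stamp.

\begin{lemma}\label{lem:stamps}
In every trace:
\begin{enumerate}
\item[(a)] the phase of a signal is its stamp modulo $8n$, and a letter
output by $R$ has stamp congruent to $2$ modulo $4$;
\item[(b)] when row 6 or 7 wins at a tester, its two inputs have the same
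stamp;
\item[(c)] the stamps of the outputs of each gate are nondecreasing in
time.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on time. The step is immediate for $K$, $D$ and $R$, so
consider an output of $C_k$. At any output of $C_k$ up to this one, write
$\ell$ and $\rho$ for the stamps of the left and right inputs. By the
inductive hypothesis, neither decreases from one output to the next.
Throughout, $e$ denotes a nonnegative integer congruent to $4k$ modulo
$8n$. We need one observation about the outputs up to the present time.

\begin{quote}
$(\dagger)$ If $e\le\nu\le e+4$, then any output with stamp greater than
$\nu$ has an ancestor that is an output of $C_k$ with stamp $\nu$.
\end{quote}

Indeed, the line of ancestors ends at $\start$, and stamps change only at
$K$. So the line includes an output of $C_{2n-1}$ with stamp $\nu$. By
(a), its phase is one that the testers after $C_k$ can produce only by
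row 3, and $(\dagger)$ follows. Also by (a), the ancestor at $C_k$ came
from row 3 if $\nu$ is $e$ or $e+4$, from row 4 if $\nu=e+1$, from row 6
or 7 if $\nu=e+2$, and from row 2 if $\nu=e+3$.

Suppose that row 6 or 7 wins now. Then the left input has phase $4k+2$,
say $\ell=e+2$, and the right input is a letter. By $(\dagger)$, $C_k$
has already output the stamp $e+1$ from the right, so $\rho\ge e+1$. If
$\rho>e+4$, it would already have output $e+4$ from the left, which is
impossible. Since $\rho\equiv2\pmod4$, we get $\rho=e+2$. This proves
(b), and also (a), because every other output is a copy.

For (c), suppose that the present output has stamp $o$, and an earlier
one had stamp $o'>o$. They must come from different sides, and by (b)
neither comes from row 6 or 7.

Suppose that the earlier one came from the right, so that $o'$ is $e+1$
or $e+3$ for some $e$. By $(\dagger)$, we had $\ell\ge e$ at that time.
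The present output comes from row 3, with $e\le o<o'$, so $o=e$. Hence
$\ell=e$ at the earlier time also. Row 4 could not then have won, so
$o'=e+3$. But then $C_k$ had previously output $e+2$, with $\ell=e+2$ by
(b). This is a contradiction.

Otherwise, $o$ is $e+1$ or $e+3$ for some $e$, and $o'$ came from row 3,
so $o'\ge e+4$. By $(\dagger)$, $C_k$ has already output $e+3$ and, after
that, $e+4$. When it output $e+4$, we had $\rho\ge e+3$, and
$\rho\ne e+3$ since row 2 did not win. So $o\ge e+4$, again a
contradiction.
\end{proof}

\begin{lemma}\label{lem:machine}
If there is a trace in which $D$ has infinitely many outputs, then
$\Tiles$ has a helix.
\end{lemma}
\begin{proof}
Since $\start$ occurs finitely often and lags are unbounded, induction
shows that each stamp occurs only finitely often. For $c\ge0$,
\emph{attempt} $c$ consists of the stamps $8c+1,\dots,8c+8$, and is
associated with rule $j=c\bmod n$. It \emph{succeeds} if $K$ has an
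output with stamp $8c+7$ and bit $1$.

The parent of a signal with bit $1$ is a signal with bit $1$, except
where $K$ begins a new attempt. This has two consequences. Firstly, every
output of $D$ other than $*$ has stamp $8c+7$ or $8c+8$ for a successful
attempt $c$. So there are infinitely many successful attempts,
$c_0<c_1<\cdots$. Secondly, the output that makes attempt $c$ succeed has
ancestors at $C_{2j}$ and $C_{2j+1}$, with stamps $8c+2$ and $8c+6$, that
come from row 7. By Lemma~\ref{lem:stamps}(b), $R$ has therefore output
$z_{2j}$ with stamp $8c+2$, and $z_{2j+1}$ with stamp $8c+6$. We say that
these letters are \emph{read} by the attempt. They were read before an
output of $K$ with stamp $8c+7$. So by Lemma~\ref{lem:stamps}(c), they
are copies of outputs of $D$ with stamps at most $8c+7$.

Let $\xi_{2i}\xi_{2i+1}\to\eta_{2i}\eta_{2i+1}$ be the rule of attempt
$c_i$, and let $\tau_i$ be its tile. Assign the indices $2i$ and $2i+1$
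to outputs of $D$ with stamps $8c_i+7$ and $8c_i+8$ respectively. By
Lemma~\ref{lem:stamps}(c), the letters $\xi_0,\xi_1,\dots$ are read at
increasing times. As $D$ outputs $*$ only finitely often, $\xi_m\ne*$ for
large $m$. For such $m$, let $f(m)$ be the index of the output of $D$
that was read. Then $\xi_m=\eta_{f(m)}$, the function $f$ is
nondecreasing, and $f(m)\le m$.

For large $m$, the letters $\xi_m$ are alternately west and south colors.
So consecutive ones differ, and $f$ is strictly increasing. Hence
$m-f(m)$ is nonnegative and nonincreasing, and is eventually constant.
The constant is odd, say $2p+1$, because $\xi_{2i}$ is a west color and
the even-numbered letters of $\eta$ are north colors. For all large $i$
we now have
\[
 \tW(\tau_{i+p+1})=\eta_{2i+1}=\tE(\tau_i)
 \quad\text{and}\quad
 \tS(\tau_{i+p})=\eta_{2i}=\tN(\tau_i).\qedhere
\]
\end{proof}

\subsection{The routing instance}
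\label{ssec:instance}

A router can act as a priority gate, but a simple path cannot travel
round a cycle of gates. Each value must therefore be transferred to a
fresh path. A node can do this for one value, by rejecting the paths that
carry it and falling back on a path of its own. The difficulty is that a
node which has heard nothing will also fall back, and so invent a value.
We deal with this by making all meaningful paths depend on one path,
which is locked until the network is ready.

\paragraph{Modules.}
Let $X$ be a gate whose values are $\gamma_1,\dots,\gamma_q$ and
$\gamma_{q+1}=\bot$; here $q$ depends on $X$. For the clock, take
$\gamma_1=\start$. The \emph{module} for $X$ has nodes
$X[0],\dots,X[q+1]$, of which the last is its \emph{outlet}. The node
$X[0]$ listens to the outlets of the inputs of $X$, and $X[j]$ listens to
$X[j-1]$ for $j\ge1$. Every module node also listens to a common
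\emph{hub} $h$, which listens to $d$.

List the following \emph{checked arcs}, numbering them from $1$ to $r$:
\begin{enumerate}
\item first, $(h\,d)$;
\item next, $(v\,h)$ for each module node $v$;
\item last, all arcs $(v\,w)$ between module nodes, except for
$(K[1]\;K[0])$ and the arc $(X[q+1]\;X[q])$ in each module.
\end{enumerate}

\paragraph{The hub.}
There are further nodes $s_0,\dots,s_r$ and $u_1,\dots,u_r$, with the
arcs that are needed for the paths below. The paths permitted at $h$ are
called \emph{roots}. They are
\[
 A_i=h\,s_i\,d\quad(0\le i\le r),\qquad O_0=h\,d,\qquad
 O_i=h\,u_i\,s_i\,d\quad(1\le i\le r),
\]
and $h$ ranks them in the order $A_0,\dots,A_r,O_r,\dots,O_0$. Every path
permitted at a module node will end in a root. It is \emph{live} if that
root is $O_r$, and \emph{dead} otherwise.

\paragraph{Paths in a module.}
Each path permitted in the module for $X$ is given one of the values of
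$X$.
\begin{itemize}
\item $X[j]$ permits $X[j]\,O$ for every root $O$. This has value
$\gamma_j$ if $1\le j\le q$ and $O=O_r$, and value $\bot$ otherwise.
\item $X[0]$ permits the extension of every path $P$ permitted at the
outlet of an input. Its value is the result that $X$ attaches to the
value of $P$ on that input.
\item For $j\ge1$, $X[j]$ permits the extension of every path permitted
at $X[j-1]$ whose value is not $\gamma_j$. The value is unchanged.
\end{itemize}
Every path through $X[0]$ is rejected somewhere in the module. So the
outlet permits just the paths $X[q+1]\,O$, of value $\bot$, and one path
$X[q+1]\cdots X[j]\,O_r$ for each other value $\gamma_j$. In particular,
the definition is not circular, and all these paths are simple. Dead
paths always have value $\bot$.

A module node ranks its paths by their roots, in the order
\[
 A_0,\dots,A_r,\;O_{r-1},\dots,O_0,\;O_r .
\]
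Among dead paths with the same root, it prefers shorter ones. Among live
paths, $X[j]\,O_r$ comes last, and $X[0]$ ranks the others as the gate
$X$ ranks the corresponding pairs. Remaining ties are broken arbitrarily.

\paragraph{Locks.}
The \emph{probe} for checked arc number $i$ is the path
\[
 Q_i=\begin{cases}
  u_1\,O_0 & \text{for the arc }(h\,d)\\
  u_i\,v\,O_{i-1} & \text{for an arc }(v\,h)\\
  u_i\,v\,w\,O_{i-1} & \text{for an arc }(v\,w).
 \end{cases}
\]
It is simple, and its proper suffixes are permitted. For $1\le i\le r$,
the nodes $u_i$ and $s_i$ have two permitted paths each, best first:
\[
 u_i:\quad u_i\,s_i\,d,\;\; Q_i
 \qquad\qquad
 s_i:\quad s_i\,Q_i,\;\; s_i\,d .
\]
This is the \textsc{disagree} gadget of~\cite{GSW02}, with the probe in
place of one direct route.

Finally, $s_0$ permits $s_0\,P$ for each path $P$ at the outlet of $D$
whose value is a letter. It also permits $s_0\,d$, which it ranks last.
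This completes the instance.

\subsection{From divergence to a helix}

\begin{lemma}\label{lem:shutdown}
Suppose that in some run, the outlet of $D$ holds a path whose value is a
letter at only finitely many times. Then the run converges to the state
$x^*$ in which $d$ holds $d$, each $s_i$ holds $s_i\,d$, each $u_i$ holds
$u_i\,s_i\,d$, the hub holds $A_0$, and each module node $v$ holds
$v\,A_0$. This state is the unique stable solution.
\end{lemma}
\begin{proof}
The node $s_0$ settles on $s_0\,d$. Then $h$ settles on its best path
$A_0$, and each module node $v$ on its best path $v\,A_0$. Eventually no
probe is available, so each $s_i$ settles on $s_i\,d$, and then each
$u_i$ on $u_i\,s_i\,d$.

The state $x^*$ is stable by inspection. In a stable solution $h$ cannot
hold $O_r$, since $s_r$ would then hold $s_r\,d$, and $h$ prefers $A_r$.
So no node holds a live path, and the first part applies to the constant
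run.
\end{proof}

\begin{lemma}\label{lem:locks}
In a divergent run from a cold start, each $u_i$ holds $Q_i$ at some
time. If $t_i$ is the first such time, then:
\begin{enumerate}
\item[(a)] $u_i$ does not hold $u_i\,s_i\,d$ before $t_i$, so that paths
ending in $O_i$ are held only after $t_i$;
\item[(b)] from time $t_r$ on, $\none$ is never heard on a checked arc,
and no module node holds $\none$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:shutdown}, live paths are held at arbitrarily late
times, and hence so is $O_r$. If $u_i$ never held $Q_i$, then $s_i$ would
settle on $s_i\,d$, and $h$ would eventually always have the better path
$A_i$ available. So $t_i$ exists.

Up to time $t_i$, the node $s_i$ cannot hold $s_i\,Q_i$. Its history in
that period is a string of $\none$, followed by a possibly empty string
of $s_i\,d$. At time $t_i$, the node $u_i$ must hear $\none$ from $s_i$,
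or it would not choose $Q_i$. Lags are nondecreasing, so it has heard
nothing else before. This proves (a). Since $Q_{i+1}$ ends in $O_i$, we
also have $t_1<\dots<t_r$.

We show by induction that $\none$ is not heard on arc number $i$ from
time $t_i$ on. The hub hears $d$ before $t_1$, and continues to do so. So
it never holds $\none$ from $t_1$ on. Likewise, once the claim is known
for an arc $(v\,h)$ with number $i$, the node $v$ never holds $\none$
from $t_i$ on, because it accepts every root.

Now let arc $i>1$ be $(v\,w)$, where $w$ is the hub or a module node. By
the order of the list, $w$ never holds $\none$ from $t_{i-1}$ on. Since
$u_i$ holds $Q_i$ at $t_i$, the node $v$ has earlier heard from $w$ a
path ending in $O_{i-1}$. By (a), its lag $\beta_{vw}$ had then passed
$t_{i-1}$. So it never again hears $\none$ from $w$.
\end{proof}

\begin{lemma}\label{lem:sound}
If the instance has a divergent run from a cold start, then $\Tiles$ has
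a helix.
\end{lemma}
\begin{proof}
Let $y_X(t)$ be the value of the path held by the outlet of $X$, or
$\bot$ if it holds $\none$. Let $\lambda_{XY}$ be the composite of the
lags along $X[q+1],\dots,X[0]$ and on to the outlet of $Y$. We check that
this is a trace. Recall that live paths are held only after $t_r$.

Suppose that $y_X(t)=\gamma_j\ne\bot$. Following the lags back, we reach
a time after $t_r$ at which $X[j]$ holds its worst path, $X[j]\,O_r$. So
what it hears from $X[j-1]$ is either $\none$ or a path of value
$\gamma_j$.

If $X[j]$ is not $K[1]$, the first possibility is excluded by
Lemma~\ref{lem:locks}. A path of value $\gamma_j$ at $X[j-1]$ is live,
and entered the module from an input. Following the lags further, we
reach a time after $t_r$ at which $X[0]$ chose it. At that time $X[0]$
heard a path from every input. All of them were live, as a dead path
would have been preferred. So $\gamma_j$ is the value that the gate
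returns on these inputs.

If $X[j]$ is $K[1]$, then $y_K(t)=\start$. No path at $K[0]$ has this
value, so the lags lead back to a time at which $K[0]$ held $\none$, and
this is before $t_r$. That is possible for only finitely many $t$. For
any other output of $K$, we have just seen that the same lags lead to a
time after $t_r$. So $\start$ cannot follow such an output.

We therefore have a trace. By Lemma~\ref{lem:shutdown}, $D$ has
infinitely many outputs, and Lemma~\ref{lem:machine} provides the helix.
\end{proof}

\subsection{From a helix to divergence}

\begin{lemma}\label{lem:complete}
If $\Tiles$ has a helix of pitch $p\ge1$, then the instance has a
divergent run from a cold start.
\end{lemma}
\begin{proof}
We activate one node at a time. Think of each lag as a pointer into the
past of the sender, which begins at time $0$ and which we may advance as
we wish. We must activate every node, and advance every pointer,
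infinitely often. First activate $d$, and let $s_1,\dots,s_r$ hear it.
Then alternate forever between a \emph{sweep}, which sends the probes,
and a \emph{lap}, which advances the clock.

\emph{A sweep.} At the beginning of a sweep, module nodes hear only
$\none$ and live paths. Each $u_i$ hears $\none$ or $s_i\,Q_i$ from
$s_i$. The hub hears nothing that it can extend from any $s_i$ or $u_i$.
Let it hear the present state of $d$, so that it holds $O_0$. Now do the
following for $i=1,\dots,r$.
\begin{enumerate}
\item Pass the latest occurrence of $O_{i-1}$ from $h$ along the probe to
$u_i$, advancing only the pointers on that stretch. Each module node on
the way chooses it, because its other offers are $\none$, or live, or
have a root $O_j$ with $j<i-1$. So $u_i$ holds $Q_i$. Let $s_i$ hear
this, and the present state of $d$, so that it holds $s_i\,Q_i$.

\item Ahead of the pointer of $u_i$, the past of $s_i$ now contains
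$s_i\,d$ and later $s_i\,Q_i$. Let $u_i$ hear these in turn, so that it
holds $u_i\,s_i\,d$ and then $Q_i$. Let $s_i$ hear those two in turn. It
holds $s_i\,d$ and then $s_i\,Q_i$, which we leave for $u_i$ to hear in
the next sweep.

\item Let $h$ hear the same two paths from $u_i$. It holds $O_i$, and
then $O_0$. Let it also hear the present state of $s_i$.
\end{enumerate}
To finish, let every module node hear the latest occurrence of $O_r$ at
$h$. Note that a sweep moves no pointer on an unchecked arc between
module nodes.

\emph{A lap.} After the first sweep, $K[1]$ still hears $\none$ from
$K[0]$, and so holds $K[1]\,O_r$. Pass this path to the outlet of $K$,
which then has value $\start$. After any later sweep, that outlet still
hears the same path from $K[q]$, and so returns to the value it had at
the end of the previous lap.

Now visit the modules $D,R,C_0,\dots,C_{2n-1},K$ in order. Activate the
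nodes of each in order, letting them hear the present states of the
module nodes to which they listen. There is one exception: the pointer
from the outlet of $D$ into the past of $D[q]$, which we call the
\emph{read head}, is kept on a path whose value is a letter. Finally, let
$s_0$ hear the present states of $d$ and of the outlet of $D$, and let
$h$ hear that of $s_0$. Since $s_0$ does not hold $s_0\,d$, the
conditions for the next sweep are met.

In a lap, the path chosen by $X[0]$ has some value $\gamma_j$. It is
passed as far as $X[j-1]$, and is replaced by $X[j]\,O_r$ from there on.
So the modules compute their gates, with two provisos: the result of $D$
is appended to the past of $D[q]$, and $R$ sees the letter under the read
head. The phase increases by one in each lap. The bit is set at the start
of each attempt, and survives the window $4k+2$ exactly when the letter
under the head is $z_k$.

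\emph{Moving the head.} The first lap writes $*$, and we place the head
there. Every rule is attempted once in each $8n$ laps. So we can wait for
successful attempts of the $*$ rules for $\tau_0,\dots,\tau_p$, in that
order, and mark the letters that they write. We continue so that the
marked letters spell
\[
 \tN(\tau_0)\,\tE(\tau_0)\,\tN(\tau_1)\,\tE(\tau_1)\cdots .
\]
Suppose that $i>p$, and that letters have been marked for all the tiles
before $\tau_i$. Wait for the next attempt of the rule
$\tW(\tau_i)\,\tS(\tau_i)\to\tN(\tau_i)\,\tE(\tau_i)$. For its first
window, advance the head to the marked letter
$\tE(\tau_{i-p-1})=\tW(\tau_i)$. For its second, advance to the next
marked letter, $\tN(\tau_{i-p})=\tS(\tau_i)$, which has been written
because $p\ge1$. The attempt succeeds, and we mark what it writes. Any
letters written by other attempts are skipped.

The head only moves forward, and does so infinitely often. Every other
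pointer advances, and every node other than $d$ is activated, in each
sweep or the following lap; we may activate $d$ at any time. So this is a
run, and it diverges since $h$ keeps changing its path.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. By
Lemmas~\ref{lem:helix}, \ref{lem:sound} and~\ref{lem:complete}, the
instance is safe from a cold start exactly when the given Turing machine
does not halt. Lemma~\ref{lem:periodic} gives membership in $\Pi^0_1$,
and Lemma~\ref{lem:shutdown} gives uniqueness of the stable solution. In
the synchronous run, the first path held by $u_1$ is $u_1\,s_1\,d$, so
that run converges by Lemma~\ref{lem:locks}.\qed

\section{Consequences for convergence criteria}

\subsection{Certificates}

The sufficient conditions of Section~\ref{ssec:spp} come with finite
evidence that can be checked mechanically. So do nested boxes and
contracting ultrametrics on a finite state
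space~\cite{UD90,Gurney17,DZG20}. No refinement of these can be exact for
the present problem.

\begin{corollary}
There is no decidable relation between stable paths instances and finite
certificates such that an instance is safe from a cold start if and only
if it has a certificate.
\end{corollary}
\begin{proof}
We could decide safety by searching in parallel for a certificate and for
an eventually periodic divergent run.
\end{proof}

Formal proofs are certificates in this sense. So for any sound,
effectively axiomatized theory, there is an instance that is safe from a
cold start but cannot be proved so in that theory.

\subsection{Bounded delays}

Call a run \emph{$B$-bounded} if all nodes are active from time $B$ on,
and $t-\beta_{ij}(t)\le B$ throughout.

\begin{corollary}
Every instance that is unsafe from a cold start has a divergent
$B$-bounded run from a cold start, for some $B$. The least such $B$ is
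not bounded by any computable function of the size of the instance.
\end{corollary}
\begin{proof}
An eventually periodic run is $B$-bounded for some $B$. For given $B$,
these runs are the infinite walks in a finite graph, so the existence of
a divergent one is decidable. A computable bound would therefore
contradict Theorem~\ref{thm:main}.
\end{proof}

\subsection{Filtering}
\label{ssec:filter}

\begin{corollary}\label{cor:filter}
Safety from a cold start remains $\Pi^0_1$-complete when every simple
path is permitted.
\end{corollary}
\begin{proof}
In the instance of Section~\ref{ssec:instance}, permit all the remaining
simple paths, ranking them below the old ones. Every suffix of an old
path is old. So replacing the new paths by $\none$ turns a run of the new
instance into a run of the old one, with the same schedule. If the old
run diverges, so does the new. If it converges, its limit is $x^*$, in
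which no node holds $\none$; and then the new run converges too.
\end{proof}

\section{Application to multipath routing and MED}

The locks are effective only because we know the initial state. We now
show that with slightly richer route selection, that knowledge is not
needed.

\begin{definition}
An iteration is \emph{safe from every state} if all its resumed runs
converge.
\end{definition}

In the \emph{multipath} iteration of~\cite{Gurney17}, the simple paths to
$d$ carry a preorder. Each node holds a set of paths: the minimal
elements among the simple extensions of its neighbors' paths. The
iteration was shown there to be asynchronously safe when extending a path
always makes it strictly worse. We allow any preorder.

The \emph{multi-exit discriminator} (MED) of BGP is a number that is
compared only between routes from the same neighboring autonomous
system~\cite{RFC4271,GW02}. We model it by a stable paths instance in
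which each arc into $d$ has a \emph{group} and a number. A path inherits
these from its last arc. A node first discards every offered path for
which another offered path has the same group and a smaller number. It
then chooses the highest-ranked path that remains.

Both models include ordinary rankings as a special case, so for both of
them safety from a cold start is undecidable, by Theorem~\ref{thm:main}
and Corollary~\ref{cor:filter}.

\begin{theorem}\label{thm:multi}
Safety from every state is $\Pi^0_1$-complete, both for multipath routing
with arbitrary preorders and for stable paths instances with MED.
\end{theorem}
\begin{proof}
Membership follows from Lemma~\ref{lem:periodic}. Take $\Tiles$ from
Lemma~\ref{lem:helix}, and let $\Lambda=\Tiles\times\{0,1\}$. Extend the
color maps to $\Lambda$ by $\tN(\tau,b)=(\tN(\tau),b)$, and similarly for
the other sides. Put $\pi(\tau,b)=b$. We build a ring of five stages, one
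for each of the pairs
\[
 (F,G)=(\tE,\tW),\ (\tW,\tE),\ (\tN,\tS),\ (\tS,\tN),\ (\pi,1-\pi).
\]
A stage reads two values $a$ and $a'$ in $\Lambda\cup\{\bot\}$ from the
previous stage, with separate lags. It returns $a$ if neither is $\bot$
and $F(a)=G(a')$, and returns $\bot$ otherwise.

\emph{Implementation.} List $\Lambda\cup\{\bot\}$ as
$\gamma_1,\dots,\gamma_q$. A stage has a left chain, a right chain, and a
\emph{comparator} node. Each chain has nodes $v_1,\dots,v_q$, and $v_0$
denotes the previous comparator. The node $v_j$ permits the extensions of
those paths at $v_{j-1}$ whose value is not $\gamma_j$, with the same
values. It also permits $v_j\,d$, which has value $\gamma_j$ and is
ranked last. Thus $v_q$ has one permitted path for each value, and at all
large times it reproduces the value at $v_0$, with a lag. The comparator
permits the extensions of these paths from both chains. Those from the
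left keep their values, and those from the right have value $\bot$. We
need it to choose the left path exactly when $F(a)=G(a')$, with neither
value $\bot$.

With MED, give the arc $(v_j\,d)$ group $F(\gamma_j)$ and number $0$ in
the left chain, and group $G(\gamma_j)$ and number $1$ in the right
chain. Each arc for $\bot$ has a group of its own, and different stages
use disjoint copies of the groups. Nothing is then discarded within a
chain. The comparator ranks right paths above left ones, so it chooses
the left path exactly when that path causes the right one to be
discarded.

For multipath routing, insert a node between the two chains and the
comparator. At this node, the left path for $a$ is strictly better than
the right path for $a'$ when $F(a)=G(a')$, and there are no other strict
comparisons between permitted paths. All other nodes have total orders as
before. Paths that we did not permit are made strictly worse than all the
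others. As in Corollary~\ref{cor:filter}, they have no effect, since
every node eventually always has a permitted path on offer.

\emph{From a helix to divergence.} Extend a periodic helix to $\ZZ$, and
let $z(2i+b)=(\tau_i,b)$. This sequence has some period $L$. For each
stage there is a $\delta$ with $F(z(t))=G(z(t+\delta))$ for all $t$,
namely $2p+2$, $-2p-2$, $2p$, $-2p$ and $1$ respectively. Choose constant
positive delays on the arcs, so that modulo $L$ the total delay through
the stage is $0$ on the left and $-\delta$ on the right. This gives a
divergent resumed run, in which every comparator has value $z(t)$ at time
$t$.

\emph{From divergence to a tiling.} By Lemma~\ref{lem:periodic}, take a
divergent resumed run that is eventually periodic. One period of the
values at a comparator forms a cyclic word. For a cyclic word $w$, obtain
$\red(w)$ by deleting $\bot$ and then merging equal neighbors. In one
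period, a lag passes through one period of its source, in order. So the
reduced word of each stage is a cyclic subsequence of that of the
previous stage. Going round the ring, all five reduced words must be the
same cyclic word $w$. It is not empty, since otherwise every node would
be eventually constant.

Applying the same reasoning to the right inputs, $\red(F(w))$ is a cyclic
subsequence of $\red(G(w))$ for each stage. The fifth stage shows that
both bits occur in $w$. The other four give
\[
 \red(\tE(w))=\red(\tW(w))\quad\text{and}\quad
 \red(\tN(w))=\red(\tS(w))
\]
as cyclic words. Divide $w$ into maximal blocks of constant bit, numbered
cyclically, and let $\tau_i$ be the first tile of block $i$. The four
reduced words have the same division into blocks, and reduction preserves
the first letter of each block. An equality of cyclic words matches the
blocks by a rotation, taking first letters to first letters. So there are
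integers $r_1$ and $r_2$ such that
\[
 \tE(\tau_i)=\tW(\tau_{i+r_1})\quad\text{and}\quad
 \tN(\tau_i)=\tS(\tau_{i+r_2})
\]
for all $i$. Placing $\tau_{r_1x+r_2y}$ at $(x,y)$ gives a periodic
tiling.
\end{proof}

\section{Conclusion}

With ordered delivery and unbounded delays, no algorithm can tell whether
a finite stable paths instance is certain to converge after its
destination is first announced. Every oscillation has a finite witness,
but there is no computable limit on its size, and no effective proof
method covers all the safe instances. With partially ordered multipath
preferences, or with MED, the same is true of convergence from every
state. For these problems, the gap between safety and its checkable
sufficient conditions, such as ultrametric contraction, cannot be closed.

The instances here are large and carefully engineered, and say little
about the policies that operators typically use. It would be useful to
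know which natural restrictions on policy restore decidability without
forcing safety. We also leave open whether Theorem~\ref{thm:main} holds
with a fixed bound on the number of permitted paths at each node, and
whether Theorem~\ref{thm:multi} holds for equal-cost multipath routing,
where the preorder is total.

\end{document}
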